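# Payoff-based Coalition Comparison Play: Reaching Potential Function Maximizers in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies constrained potential games in which each agent observes only its own realized utility, and presents a learning algorithm called Payoff-based Coalition Comparison Play (PCCP). Its core is a polynomial-time routine that turns any two joint actions into one at least as good as the first and nearly as good as the second. We prove that PCCP converges in probability to a potential function maximizer, even with noisy utilities and no knowledge of the size or scale of the game. Given bounds on these quantities, its convergence time is nearly linear in the number of joint actions, and we show that this is optimal. With identifiers and exact utilities, a variant stops forever at the maximizer after a bounded time whenever the maximizer is unique. Finally, we apply the results to sensor coverage.

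## I. Introduction

A standard approach to cooperative control gives each agent a utility function so that the group objective becomes the potential function of a game [1], [2]. The agents then need a learning algorithm that leads them to a maximizer of the potential, since other Nash equilibria may perform poorly. In unknown environments the algorithm has to be payoff-based, and for mobile agents it has to respect constraints on motion.

Goto, Hatanaka and Fujita [3], building on [4], proposed Payoff-based Inhomogeneous Partially Irrational Play (PIPIP) for this purpose. Their main theorem states that the joint action converges in probability to the potential maximizers. Payoff-based log-linear learning [5] and the later work [6] follow the same principle: agents leave poor equilibria by occasionally accepting a loss. Three issues remain.

The first issue is time. The theorem of [3] is asymptotic. The rates in [7] concern stochastically stable states, which need not maximize the potential. For general potential games, the best bound we know is due to Maddux, Ouhamma and Kamgarpour [8]. With $n$ agents, $m$ actions each and a potential in $[0,1]$, log-linear learning becomes $\eta$-optimal in expectation after
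$$\tilde O\big(n^2m^5(m^n/\eta)^{1/\max\{\eta,\gamma\}}\big) \tag{1}$$
iterations, where $\gamma$ is the gap between the two largest values of the potential. This algorithm evaluates unplayed actions and lets one agent move at a time. Bounds polynomial in $n$ are known for interchangeable agents [8], [9], again with the inverse accuracy or gap in the exponent.

The second issue is the mode of convergence. Under these algorithms the agents leave the optimum infinitely often. Babichenko [10] showed that in general games no completely uncoupled dynamics converges almost surely to pure Nash equilibria. It is natural to ask what makes almost sure convergence to potential maximizers possible.

The third issue is the assumptions. PIPIP needs exact and suitably scaled utilities, reversible constraints, and knowledge of $n$ and of the diameter of the action sets. Noise has been treated for log-linear learning [8], [11]. Payoff-based welfare maximization relies on an interdependence condition [12], [13], which potential games need not satisfy.

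The primary contribution of this paper is the algorithm PCCP, which has the following properties.

1. It attains the conclusion of [3, Theorem 1] with none of the assumptions just listed (Theorem 1).
2. Its convergence time is $m^n$ times a polynomial factor. With identifiers and exact utilities, (1) is replaced by $\tilde O(m^nn^6)$, where $1/\eta$ enters only through logarithms (Theorem 2).
3. With identifiers, size bounds and exact utilities, a variant stops forever at a unique maximizer on every sample path, without knowing $\gamma$ (Theorem 3).

The secondary contribution is a set of converse results. The time bounds are optimal up to factors polynomial in $n$ and the diameter, and logarithms. Each condition in item 3 is necessary for almost sure convergence (Theorem 4). We also show that the analysis in [3] needs a correction (Remark 1).

Several ingredients are borrowed. Baseline and trial actions appear in [14]. Actions serve as messages in uncoupled dynamics [15] and in multi-player bandits [16]. Our channels work in both directions because of the four-cycle identity for potential games [2]. The lower bounds use standard change-of-measure [17] and fooling-set [18] arguments, and indistinguishability arguments in the spirit of [10].

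The new ingredient is the comparison routine. Two agents may influence each other at only a few of the exponentially many joint actions, so no communication network can be presumed. The routine either finds a new channel or establishes that the missing channels do not affect the comparison at hand.

Section II fixes the model. Section III presents the algorithm and the theorems, which are proved in Section IV. Section V treats sensor coverage, and Section VI concludes.

## II. Preliminary

### A. Constrained Potential Games

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the set of agents. Agent $i$ has a finite action set $\mathcal A_i$ and a utility $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Starting from an arbitrary $a(0)$, it chooses $a_i(t)\in\mathcal R_i(a_i(t-1))\subseteq\mathcal A_i$ at iterations $t=1,2,\dots$.

**Assumption 1.** We have $a_i\in\mathcal R_i(a_i)$ for all $i$ and $a_i$. For some integer $D\ge1$, each agent can move from any of its actions to any other in at most $D$ steps.

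The first condition is used implicitly in [3], and the second is its feasibility condition.

**Definition 1** ([1], [4]). The game is a *constrained potential game* with potential $\phi:\mathcal A\to\mathbb R$ if, for all $i$, $a$ and $a_i'\in\mathcal R_i(a_i)$,
$$U_i(a_i',a_{-i})-U_i(a)=\phi(a_i',a_{-i})-\phi(a). \tag{2}$$

Summing along a feasible path shows that (2) holds for all $a_i'\in\mathcal A_i$. Let $\phi^*=\max\phi$, let $\zeta$ be the set of maximizers, and put
$$R=\phi^*-\min\phi,\qquad \gamma=\min_{a\notin\zeta}(\phi^*-\phi(a)),\qquad \zeta_\eta=\{a:\phi(a)>\phi^*-\eta\},$$
with $\gamma=\infty$ if $\phi$ is constant. Thus $\zeta_\eta=\zeta$ for $0<\eta\le\gamma$. As in [3], we write $z(t)=(a(t-1),a(t))$ and $\mathrm{diag}(\mathcal A')=\{(a,a):a\in\mathcal A'\}$. We also write $[N]=\{1,\dots,N\}$.

### B. Payoff-based Algorithms

**Assumption 2.** Agent $i$ observes $U_i(a(t))+\xi_i(t)$. For some $\sigma\ge0$ and all real $\theta$,
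$$\mathbb E[e^{\theta\xi_i(t)}\mid\mathcal F_t]\le e^{\theta^2\sigma^2/2},$$
where $\mathcal F_t$ is the history up to and including the choice of $a(t)$.

The setting of [3] is $\sigma=0$. Assumptions 1 and 2 are in force throughout.

**Definition 2.** In a *payoff-based algorithm*, $a_i(t)$ is a function of $t$, of the past actions and observations of agent $i$, and of its private randomness, which is independent across agents. The function may depend on $(\mathcal A_i,\mathcal R_i)$ and on explicitly granted prior information. The algorithm is *anonymous* if agents with the same $(\mathcal A_i,\mathcal R_i)$ use the same function.

Iterating Assumption 2 and applying Markov's inequality gives the usual Azuma–Hoeffding bound.

**Proposition 1.** Let $\sigma>0$. Conditionally on the past, the average of $\xi_i$ over $L$ given consecutive iterations exceeds $v>0$ in absolute value with probability at most $2\exp(-Lv^2/(2\sigma^2))$.

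## III. Learning Algorithm and Main Result

We first describe the routine COMPARE. Each agent enters it with a *base action* $x_i$, a *trial action* $b_i$ and a *label* in $[N]$. Within the routine we refer to agents by their labels.

The common parameters are the integer $N\ge2$, guesses $\bar D\in\mathbb N$, $\bar R$, $\bar\sigma$ for $D,R,\sigma$, an accuracy $\eta>0$ and a risk $\alpha\in(0,1]$. They determine
$$\tau=\frac{\eta}{4N^3},\quad B=\Big\lceil\log_2\Big(16N^3\big(1+\tfrac{\bar R}{\eta}\big)\Big)\Big\rceil,\quad L=1+\Big\lceil\frac{32\bar\sigma^2}{\tau^2}\ln\frac{4BN^7}{\alpha}\Big\rceil. \tag{3}$$

Time is divided into *slots* of $\bar D+L$ iterations. To *play 0* in a slot means to follow a shortest path to $x_i$ and wait there. To *play 1* means the same for $b_i$. Each agent averages its last $L$ observations in the slot.

A *transmission* of $s\in\{0,1\}$ takes four slots, in which the sender and the receiver play
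$$(0,0),\quad(0,1),\quad(s,0),\quad(s,1).$$
Every other agent plays one fixed bit throughout, and these bits form the *context*. From its four averages the receiver computes the *reading* $(\bar u_4-\bar u_3)-(\bar u_2-\bar u_1)$.

The routine has $N$ rounds. Agent $l$ starts with $v_l^0=0$ and computes a *vote* $v_l^r\in\{0,1\}$ in round $r$. For $j<i$, a transmission between $j$ and $i$ on the *channel* $(r,j,i)$ uses the following context: agent $l$ plays 1 if $l<j$, plays $v_l^{r-1}$ if $j<l<i$, and plays 0 if $l>i$. Each agent can therefore supply its part of the context from its own votes.

In a *flood* of round $r$, each agent holds one bit and $N-1$ sweeps are made. A sweep visits all channels of rounds $1,\dots,r$ in a fixed order, with one transmission in each direction. The sender transmits its current bit if it has declared the channel open, and 0 otherwise. The receiver sets its bit to 1 if the reading exceeds $\tau$ in absolute value.

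**Algorithm 1: COMPARE$(x,b)$.**

- **Step 1.** For $s=0,\dots,N$, run a slot in which exactly the labels $l\le s$ play 1. Agent $i$ subtracts its average in slot $i-1$ from that in slot $i$, calls the result $\hat y_i$, and sets its *weight* to $w_i=\lfloor\hat y_i/\tau\rfloor-2N^2$. If $|w_i|\ge2^{B-1}$, an *overflow* occurs and $w_i$ is reset to 0. Steps 2 and 3 are then run for $r=1,\dots,N$.
- **Step 2.** For each $j<i$, agent $i$ transmits 1 on $(r,j,i)$. Agent $j$ declares the channel open if the reading exceeds $(2r+1)\tau$ in absolute value. It transmits back 1 if it did so, and 0 otherwise. Agent $i$ declares the channel open if its reading exceeds $\tau$ in absolute value.
- **Step 3.** Write each weight as a sign bit and $B-1$ binary digits. For each label $l$ and each of these $B$ positions, run a flood in which $l$ starts with that bit of $w_l$ and all others start with 0. Each agent $i$ adds up the $N$ integers that it decodes, and sets $v_i^r=1$ if and only if the sum is positive.
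- **Step 4.** Agent $i$ outputs $c_i=b_i$ if $v_i^N=1$, and $c_i=x_i$ otherwise. It plays $v_i^N$ until $2BN^6$ slots have elapsed in total.

Steps 1–3 take $(N+1)+4N^2(N-1)+2BN^3(N-1)^2(N+1)<2BN^6$ slots. Hence every run lasts exactly
$$T_0=2BN^6(\bar D+L) \tag{4}$$
iterations. An agent stores $x_i$, $b_i$, one real accumulator and $O(N^2+B+\log T_0)$ bits.

PCCP runs the routine once in each *epoch* $k=1,2,\dots$, with parameters indexed by $k$ and an exploration rate $\varepsilon_k\in(0,1]$.

**Algorithm 2: PCCP.**

- **Initialization.** Set $x_i=a_i(0)$ and $k=1$, and draw a label uniformly from $[N_1]$.
- **Step 1.** With probability $\varepsilon_k$, explore by drawing $b_i$ uniformly from $\mathcal A_i$. Otherwise set $b_i=x_i$.
- **Step 2.** Replace $x_i$ by the output of COMPARE$(x,b)$.
- **Step 3.** If $N_{k+1}=2N_k$, replace the label $l$ by $2l-1$ or $2l$ using a fair coin. Increase $k$ and return to Step 1.

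We call a schedule *admissible* if:

- $N_k,\bar D_k,\bar R_k,\bar\sigma_k$ are nondecreasing and unbounded, with $N_{k+1}\in\{N_k,2N_k\}$;
- $\eta_k\to0$ and $\sum_k\alpha_k<\infty$;
- $\varepsilon_k\to0$ and $\sum_k\varepsilon_k^h=\infty$ for every integer $h\ge1$.

These conditions do not involve the game. For example, take $\bar D_k=\bar R_k=\bar\sigma_k=1/\eta_k=k$, $\alpha_k=k^{-2}$ and $\varepsilon_k=1/\ln(k+2)$, and let $N_k$ be the largest power of two not exceeding $2+\sqrt{\ln k}$. This schedule uses $O(\log t)$ bits at time $t$, the same order as the clock of PIPIP.

**Theorem 1.** Run PCCP with an admissible schedule in any constrained potential game. Almost surely, the joint base action is eventually equal to a fixed, possibly random, $a^*\in\zeta$. Moreover,
$$\lim_{t\to\infty}\mathrm{Prob}[z(t)=(a^*,a^*)]=1. \tag{5}$$

In particular, $\mathrm{Prob}[z(t)\in\mathrm{diag}(\zeta)]\to1$. When bounds on the game are available, the first epochs can be tuned to give a finite-time guarantee as well.

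**Theorem 2.** Fix $\eta>0$, $\delta\in(0,1)$ and $K\in\mathbb N$. Suppose that the agents know $n$ and bounds $\bar D\ge D$, $\bar R\ge R$, $\bar\sigma\ge\sigma$. Put $N=\lceil2n^2/\delta\rceil$, or put $N=n$ if the identifiers $1,\dots,n$ are used as initial labels.

Run the first $K$ epochs with these parameters, accuracy $\eta/2$ and risk $\delta/(8K)$. Generate their trial actions by any method for which, with probability at least $1-\delta/4$, some joint trial action lies in $\zeta_{\eta/2}$. Extend the parameters to an admissible schedule with $\varepsilon_k\le\delta/(4n)$ for $k>K$ and $\sum_{k>K}\alpha_k\le\delta/8$. Then the conclusions of Theorem 1 hold, and
$$\mathrm{Prob}[z(t)\in\mathrm{diag}(\zeta_\eta)]\ge1-\delta\qquad\text{for all }t>T:=KT_0. \tag{6}$$
In particular, for any $M\ge|\mathcal A|/|\zeta_{\eta/2}|$ one may take $K=\lceil M\ln(4/\delta)\rceil$ and $\varepsilon_1=\dots=\varepsilon_K=1$. This gives
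$$T=\tilde O\Big(M\Big(N^6\bar D+N^{12}\frac{\bar\sigma^2}{\eta^2}\Big)\Big), \tag{7}$$
where $\tilde O$ hides logarithms of $M$, $N$, $1/\delta$ and $2+\bar R/\eta$.

The exponential dependence on $1/\gamma$ in (1) is a real feature of log-linear learning. Consider two agents with $\phi(1,1)=1$, $\phi(0,0)=1-\gamma$ and $\phi=0$ at the other two joint actions. To give $(1,1)$ stationary probability $3/4$, the inverse temperature $\beta$ must satisfy $e^{\beta\gamma}\ge3$. Leaving $(0,0)$ then takes at least $3^{1/\gamma-1}$ iterations in expectation. For $\sigma=0$ and fixed $\delta$, PCCP needs $O(\log(2/\gamma))$ iterations.

The last slot of Step 1 of COMPARE supplies an observation at $b$. If the noise is i.i.d. over time, the trial actions can therefore be generated by any other payoff-based algorithm. Whenever that algorithm is likely to visit an optimum once within $K$ iterations, Theorem 2 gives convergence within $KT_0$ iterations.

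We next turn to almost sure convergence of the actions themselves.

**Theorem 3.** Let $\sigma=0$. Suppose that each agent knows its identifier, $n$, $D$ and an integer $m\ge\max_i|\mathcal A_i|$. Then Algorithm 3 of Section IV satisfies the conclusions of Theorem 1 in every constrained potential game. If $\zeta=\{a^*\}$, then on every sample path $a(t)=a^*$ for all $t\ge T^*$, where
$$T^*=O\big(m^nn^6D\,\lambda\log(2\lambda)\big),\qquad\lambda=\log_2(R+n+n/\gamma).$$
The agents need not know $R$ or $\gamma$.

We say that an algorithm *settles* in a game if, almost surely, $z(t)\in\mathrm{diag}(\zeta)$ for all large $t$.

**Theorem 4.** The following statements hold for payoff-based algorithms, even without action constraints.

**(a)** Fix $\mathcal A$, $\gamma>0$, $\sigma\ge0$ and a divisor $M\ge4$ of $|\mathcal A|$. The agents may know these data and their identifiers. Suppose that $\mathrm{Prob}[a(T)\in\zeta]\ge3/4$ in every potential game on $\mathcal A$ with gap and range equal to $\gamma$ and $|\mathcal A|/|\zeta|=M$, under every noise satisfying Assumption 2. Then
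$$T\ge M\max\{3/4,\ \sigma^2/\gamma^2\}.$$

**(b)** Keep the hypotheses of Theorem 3 except for one of the following changes. Then no algorithm settles in all potential games with a unique maximizer.

- (i) The algorithm is anonymous.
- (ii) The agents are not told $n$, or are not told $m$.
- (iii) The observations carry independent Gaussian noise of positive variance.

**(c)** No algorithm settles in all potential games, even with identifiers, $n=m=2$ and $\sigma=0$.

Part (a) matches (7) up to logarithms and a factor polynomial in $N$ and $D$. Note that $n\le\log_2|\mathcal A|$ when every agent has at least two actions.

## IV. Proof of Main Result

We first analyze one run of COMPARE. Call the run *regular* if the labels are distinct, $\bar D\ge D$, every slot average is within $\tau/4$ of the true utility, and no overflow occurs.

**Lemma 1.** Suppose that the labels are distinct, $\bar D\ge D$, $\bar R\ge R$ and $\bar\sigma\ge\sigma$. Conditionally on the past, the run is regular with probability at least $1-\alpha$. If $\sigma=0$, it is always regular.

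*Proof.* All agents are at their targets during the last $L$ iterations of each slot. There are at most $2BN^7$ averages. They are exact if $\sigma=0$. Otherwise, by Proposition 1 and (3), the probability that one of them is inaccurate is at most
$$4BN^7\exp\big(-L\tau^2/(32\sigma^2)\big)\le\alpha.$$
If all are accurate, (2) gives $|\hat y_i|\le R+\tau/2$. Hence
$$|w_i|\le R/\tau+2N^2+2\le4N^3(1+R/\eta)<2^{B-1}.\qquad\blacksquare$$

Now fix a regular run. Give each unused label to a fictitious agent that has one action, observes zero and follows the routine. This does not affect the real agents, so we may assume that the set of agents is $[N]$.

For $S\subseteq[N]$, let $f(S)$ be the potential when the agents in $S$ take their trial actions and the others take their base actions. Put
$$\partial_if(S)=f(S\cup\{i\})-f(S),\qquad y_i=\partial_if([i-1]).$$
By (2) and telescoping,
$$|\hat y_i-y_i|\le\tau/2,\qquad\sum_iy_i=\phi(b)-\phi(x). \tag{8}$$
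For $j<i$, let $H=[j-1]\cup\{l\in S:j<l<i\}$ and define
$$J_S(j,i)=f(H\cup\{i,j\})-f(H\cup\{i\})-f(H\cup\{j\})+f(H).$$

The next identity shows that the numbers $y_i$ predict the gain of a coalition, up to interactions that cross its boundary.

**Lemma 2.** For every $S\subseteq[N]$,
$$f(S)-f(\emptyset)=\sum_{i\in S}\Big(y_i-\sum_{j<i,\ j\notin S}J_S(j,i)\Big). \tag{9}$$

*Proof.* Fix $i\in S$ and let $X_j=[j]\cup(S\cap[i-1])$ for $0\le j<i$. If $j\in S$, then $X_j=X_{j-1}$. If $j\notin S$, then $X_{j-1}$ is the set $H$ above, and $\partial_if(X_j)-\partial_if(X_{j-1})=J_S(j,i)$. Summing over $j=1,\dots,i-1$ shows that the $i$th summand of (9) equals $\partial_if(S\cap[i-1])$. These terms telescope to $f(S)-f(\emptyset)$. $\blacksquare$

Let $S_r=\{l:v_l^r=1\}$. The *strength* of the channel $(r,j,i)$ is $J=J_{S_{r-1}}(j,i)$.

**Lemma 3.** In a regular run the following statements hold.

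1. The two ends of a channel agree on whether it is open.
2. A channel of round $r$ is closed if $|J|\le2r\tau$. If it is closed, then $|J|\le2(r+1)\tau$.
3. Let $\Pi_r$ be the partition of $[N]$ into the components of the graph of open channels of rounds $1,\dots,r$. Then $S_r$ is the union of the blocks of $\Pi_r$ with positive total weight.

*Proof.* Only the receiver changes its bit between the first two slots of a transmission, and likewise between the last two. By (2), the reading is thus within $\tau$ of $sJ$. This holds in both directions, because for a given $H$ the expression for $J$ is symmetric in $i$ and $j$.

Comparing with the threshold $(2r+1)\tau$ gives statement 2 for the decision of agent $j$. If $j$ declares the channel open, then $|J|>2\tau$, so a transmitted 1 gives a reading above $\tau$ in absolute value. A transmitted 0 never does, on any channel. This proves statement 1.

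It also shows that floods pass bits correctly along open channels and pass nothing along closed ones. After $N-1$ sweeps, each agent holds the logical OR of the initial bits in its block. It therefore decodes $w_l$ if $l$ is in its block, and 0 otherwise. This proves statement 3. $\blacksquare$

The partition $\Pi_N$ may have many blocks. Nevertheless, all the interactions that appear in (9) for the final coalition are small.

**Lemma 4.** In a regular run, $|J_{S_N}(j,i)|\le2(N+1)\tau$ whenever $j<i$, $i\in S_N$ and $j\notin S_N$.

*Proof.* The partitions become coarser as $r$ grows. If $\Pi_r\ne\Pi_{r-1}$ for every $r=2,\dots,N$, then $\Pi_N$ has one block. In that case $S_N$ is $\emptyset$ or $[N]$, and there is nothing to prove.

Otherwise, take $r\ge2$ with $\Pi_r=\Pi_{r-1}$. By Lemma 3, $S_r=S_{r-1}=:S$. If $j<i$ lie in different blocks of $\Pi_r$, the channel $(r,j,i)$ is closed, so
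$$|J_S(j,i)|\le2(r+1)\tau. \tag{10}$$
Suppose that $r'>r$ and $\Pi_{r'-1}=\Pi_r$. Then $S_{r'-1}=S$. By (10), every channel of round $r'$ between different blocks has $|J|\le2r'\tau$ and is closed. Hence $\Pi_{r'}=\Pi_r$.

By induction, $S_N=S$. Since $S$ is a union of blocks, (10) proves the claim. $\blacksquare$

We can now state the guarantee of the routine.

**Proposition 2.** The output $c$ of a regular run of COMPARE$(x,b)$ satisfies

- **(P1)** $c=x$ or $\phi(c)>\phi(x)$;
- **(P2)** $\phi(c)>\phi(b)-\eta$.

*Proof.* By (8) and the definition of the weights,
$$y_i-(2N^2+2)\tau<\tau w_i\le y_i-(2N^2-2)\tau. \tag{11}$$
Take $S=S_N$ in (9). By Lemma 4, each inner sum is at most $(N-1)\cdot2(N+1)\tau=(2N^2-2)\tau$. Therefore
$$\phi(c)-\phi(x)\ge\tau\sum_{i\in S_N}w_i.$$
If $S_N\ne\emptyset$, the right side is positive by Lemma 3, which gives (P1). The blocks outside $S_N$ have nonpositive weight, so (8) and (11) give
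$$\tau\sum_{i\in S_N}w_i\ge\tau\sum_{i\in[N]}w_i>\phi(b)-\phi(x)-N(2N^2+2)\tau.$$
Since $N(2N^2+2)\tau\le4N^3\tau=\eta$, (P2) follows. $\blacksquare$

*Proof of Theorem 1.* Distinct labels stay distinct, and two equal labels separate with probability $1/2$ at each doubling. So the labels are almost surely distinct in all late epochs. The three guesses are valid from some deterministic epoch $k_0$ on. By Lemma 1 and the Borel–Cantelli lemma, almost surely all late runs are regular.

Let $x^k$ be the joint base action at the start of epoch $k$. By (P1) and the finiteness of $\mathcal A$, the sequence $x^k$ is eventually equal to some $a^*$.

Fix $a^\circ\in\zeta$. The events that all agents explore in epoch $k$ and draw $a^\circ$ are independent, with probabilities $\varepsilon_k^n/|\mathcal A|$. Their sum diverges, so almost surely infinitely many of them occur. Then (P2) gives $\phi(a^*)>\phi^*-\eta_k$ for infinitely many $k$, whence $a^*\in\zeta$.

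Finally, let $t$ lie in an epoch $k>k_0$. The previous epoch ended with the agents at $x^k$. If no agent explores in epoch $k$, no agent moves during it. Thus
$$\mathrm{Prob}[z(t)\ne(a^*,a^*)]\le\mathrm{Prob}[x^k\ne a^*]+n\varepsilon_k\to0.\qquad\blacksquare$$

*Proof of Theorem 2.* The preceding proof does not depend on the first $K$ trial actions or on the initial labels. Fix $t>T$. Each of the following events has probability at most $\delta/4$:

- two initial labels coincide, which for random labels has probability at most $n^2/(2N)$;
- the initial labels are distinct but some run is not regular, by Lemma 1;
- none of the first $K$ joint trial actions lies in $\zeta_{\eta/2}$;
- some agent explores in the epoch containing $t$.

Outside these events, (P2) brings the base action into $\zeta_\eta$ by time $T$, (P1) keeps it there, and the agents play it at times $t-1$ and $t$. This proves (6).

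Uniform trials all miss $\zeta_{\eta/2}$ with probability at most $e^{-K/M}\le\delta/4$. Substituting (3) into (4) gives (7). $\blacksquare$

To prove Theorem 3, we need a way for the agents to certify optimality and agree to stop. Agent $i$ fixes a map from $\{0,\dots,m-1\}$ onto $\mathcal A_i$ and applies it to the $i$th base-$m$ digit of a counter. This produces a list $b^1,\dots,b^{m^n}$ containing every joint action. Put $o=b^1$ and
$$I_{ij}(b)=\phi(b)-\phi(o_i,b_{-i})-\phi(o_j,b_{-j})+\phi(o_i,o_j,b_{-ij}).$$
Join $i$ and $j$ if $I_{ij}(b)\ne0$ for some $b$. We call the components of this graph *clusters*.

**Lemma 5.** There are functions $\phi_C$, one for each cluster $C$, such that $\phi(a)=\sum_C\phi_C(a_C)$.

*Proof.* If $i$ and $j$ are not joined, then $\phi(a)-\phi(o_i,a_{-i})$ does not depend on $a_j$. Expand $\phi(a)-\phi(o)$ by changing one coordinate at a time. The $i$th term depends only on the actions in the cluster of $i$. $\blacksquare$

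Consequently, $\phi$ is maximized exactly when every $\phi_C$ is. Each $\phi_C$ has range at most $R$ and gap at least $\gamma$.

A *full flood* consists of $n-1$ sweeps. In each sweep, for every listed $b$ and every ordered pair $i\ne j$, agent $i$ transmits its current bit to $j$. Here 0 stands for the action in $o$, 1 stands for the action in $b$, and the context is all ones. The receiver sets its bit to 1 if the reading is nonzero. For $\sigma=0$ the reading is $sI_{ij}(b)$, so a full flood computes the OR of the initial bits within each cluster.

**Algorithm 3: PCCP with stopping.** Start with $x=a(0)$ and use identifiers as labels. Stage $k=1,2,\dots$ consists of $k$ *windows*, each exactly as long as Steps 1–4 below. Its parameters are $N=n$, $\bar D=D$, $\bar\sigma=0$, $\alpha=1$, $\eta_k=n^{-2^k}$ and $\bar R_k=1/\eta_k$. An agent that has not stopped executes the steps in one window of the stage. At all other times it stays at $x_i$.

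- **Step 1 (search).** For each listed $b$, replace $x_i$ by the output of COMPARE$(x,b)$.
- **Step 2 (check).** For each listed $b$, run COMPARE$(x,b)$ without updating $x_i$, adding $\eta_k$ to every observation made at an action other than $x_i$. Raise a flag if the agent's own weight ever overflows or its own output ever differs from $x_i$.
- **Step 3 (agreement).** Draw $\omega_i$ uniformly from $\{0,\dots,k\}$. Run one full flood on the flags. For each $j\in[n]$, run $\lceil\log_2(k+1)\rceil$ full floods that spread the digits of $\omega_j$, all other agents starting with 0.
- **Step 4.** Return to $x_i$ in one slot. If the flood on the flags returned 0, stop forever. Otherwise let $\omega$ be the sum of the decoded numbers, and select window $1+(\omega\bmod(k+1))$ of the next stage.

*Proof of Theorem 3.* We first show that clusters do not disturb each other. Suppose that all members of a cluster $C$ are active in the same window. A member $j$ uses its observations only through differences between two slots in which every other agent, active or not, occupies the same action. By (2) and Lemma 5, such a difference of utilities is a difference of $\phi_C$.

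The members therefore behave exactly as in the game with potential $\phi_C$ in which every outsider has a single action. In particular, they obtain the same results in Step 3. By induction on the stage, they always select the same window and stop together.

Next, suppose that $C$ stops in stage $k$. Step 2 runs COMPARE for the potential
$$\psi(a_C)=\phi_C(a_C)+\eta_k\,|\{i\in C:a_i\ne x_i\}|.$$
No flag was raised, so these runs were regular and returned $x_C$. For every $b_C\ne x_C$, (P2) gives
$$\phi_C(x_C)=\psi(x_C)>\psi(b_C)-\eta_k\ge\phi_C(b_C).$$
Thus a cluster stops only at a maximizer of $\phi_C$.

Let $k^*$ be the least $k\ge1$ with $n^{2^k}\ge R+n+n/\gamma$. For $k\ge k^*$ we have $\bar R_k\ge R+n\eta_k$ and $n\eta_k\le\gamma$. By Lemma 1, all runs in these stages are regular. By (P2), every cluster that has not stopped reaches a maximizer of $\phi_C$ in Step 1 of stage $k^*$. By (P1), its base action never changes again.

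So the joint base action is a fixed $a^*\in\zeta$ after stage $k^*$. In stage $k>k^*$, each cluster is active in a given window with probability at most $1/k$. Hence $\mathrm{Prob}[z(t)\ne(a^*,a^*)]\le n/k$ during that stage, which gives (5).

Suppose now that the maximizer is unique. In Step 2 of stage $k^*$, every $a_C\ne x_C$ satisfies
$$\psi(a_C)\le\phi_C(x_C)-\gamma+n\eta_{k^*}\le\psi(x_C).$$
By (P1), no flag is raised. All clusters have therefore stopped by the end of stage $k^*$.

In stage $k$ we have $L=1$ and $B=O(2^k\log n)$. A window contains $2m^n$ runs of COMPARE and $O(n\log(k+1))$ full floods of $O(m^nn^3)$ slots each. It therefore lasts $O(m^nn^6D\,2^k\log n)$ iterations. The choice of $k^*$ gives $2^{k^*}\log_2n\le2\lambda$, and so $k^*\le\log_2(2\lambda)$. Summing over the $k$ windows of each stage $k\le k^*$ gives the bound on $T^*$. $\blacksquare$

*Proof of Theorem 4.* (a) Partition $\mathcal A$ into sets $Z_1,\dots,Z_M$ of equal size. Let $P_j$ be the law of the process when every utility equals $\gamma\mathbf 1_{Z_j}$, and let $P_0$ be the law when every utility is zero. All agents receive the same $\mathcal N(0,\sigma^2)$ noise, independently over time. Let $V_j$ count the visits to $Z_j$ at times $1,\dots,T$, so that $\sum_j\mathbb E_0V_j=T$.

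The plays under $P_0$ and $P_j$ can be coupled to agree up to and including the first visit to $Z_j$. Hence $3/4\le P_0[V_j\ge1]\le\mathbb E_0V_j$. Summing over $j$ gives $T\ge3M/4$.

For $\sigma>0$, the chain rule shows that the relative entropy of $P_0$ with respect to $P_j$, up to time $T$, is $\gamma^2\mathbb E_0V_j/(2\sigma^2)$. Pinsker's inequality gives
$$\tfrac34\le P_0[a(T)\in Z_j]+\frac{\gamma}{2\sigma}\sqrt{\mathbb E_0V_j}.$$
Averaging over $j$ yields $3/4\le1/M+\frac{\gamma}{2\sigma}\sqrt{T/M}$, so $T\ge M\sigma^2/\gamma^2$.

(b) There are only countably many eventually constant sequences of joint actions. If an algorithm settles, one such sequence $s$, ending in $\zeta$, has positive probability. For $\sigma=0$, independence of the private randomness gives, for any sequence $s$,
$$\mathrm{Prob}[a(\cdot)=s]=\prod_iq_i, \tag{12}$$
where $q_i$ is the probability that agent $i$ plays $s_i$ when fed the observations $U_i(s(1)),U_i(s(2)),\dots$.

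Consider the games with $\mathcal A_i=\{0,\dots,m_i-1\}$, $m_1=2$, $U_i(a)=a_i$ and $a(0)=0$. In these games $q_i$ depends only on $s_i$ and the rule of agent $i$. Assume that the algorithm settles whenever the maximizer is unique, and take $s$ as above for $n=m_2=2$.

For (i) and (ii), it suffices to find, in one of these games, a sequence of positive probability that avoids some joint action $b$ at all times $t\ge1$. Adding a large constant to all utilities at $b$ then makes $b$ the unique maximizer without changing (12), a contradiction.

In case (i), the sequence $(s_1,s_1)$ has probability $q_1^2>0$ and avoids $(0,1)$.

In case (ii), let $h$ be the finite number of zeros in $s_1$. Increase $n$ or $m_2$, whichever agent 1 is not told about, until $|\mathcal A|/2>h$. Take a sequence of positive probability in the larger game and replace its first component by $s_1$. By (12), the result still has positive probability. It avoids some $b$ with $b_1=0$.

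In case (iii), replace $U_1$ by $2-a_1$. Along $s$, this changes the means of only finitely many observations. A shift of finitely many independent Gaussian variables preserves null sets, so $s$ still has positive probability. However, $s$ ends with $a_1=1$, while the new maximizer has $a_1=0$.

(c) For $\theta_1,\theta_2\in(0,1)$, define a game on $\{0,1\}^2$ by
$$U_1=a_1(a_2-\theta_1),\qquad U_2=a_2(a_1-1+\theta_2).$$
Its potential is $a_1a_2-\theta_1a_1-(1-\theta_2)a_2$. The unique maximizer is $(1,1)$ if $\theta_1<\theta_2$, and $(0,0)$ if $\theta_1>\theta_2$.

Suppose that an algorithm settles in all these games. For each $\theta$, choose an eventually constant sequence of positive probability in the game $(\theta,\theta)$. Since $(0,1)$ is uncountable, two values $\theta<\theta'$ receive the same sequence. By (12), this sequence has positive probability in both $(\theta,\theta')$ and $(\theta',\theta)$. It cannot end at the maximizers of both. $\blacksquare$

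**Remark 1.** Our proofs use no result of [3]. In fact, the following example contradicts Proposition 3 of [3], on which the proofs of both theorems there rest. The gap is in its Lemma 5, which applies Kruskal's algorithm to a directed graph.

Take four agents with unconstrained actions $\{0,1,2,3\}$, and let $\nu$ count the nonzero actions. Let $\phi=0,-0.9,-1.8,-0.9,-0.1$ for $\nu=0,\dots,4$, and put $U_i(a)=\phi(a)+2\nu(a_{-i})$. The assumptions of [3] hold.

Consider the resistance graph of [3] on $\mathrm{diag}(\mathcal A)$, and call the resistance of an edge minus one its *excess*. A path with one exploration has excess equal to the decrease of $\phi$, or zero if $\phi$ does not decrease. A path with more explorations has excess at least 1.

Two agents who leave $\nu=0$ together each gain $0.2$, so this edge has excess 1. Every other state can reach either $\nu=0$ or a prescribed state with $\nu=4$ at zero excess. Hence some tree rooted at $\nu=4$ has total excess 1.

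In contrast, no path of resistance exactly 2 leads from $\nu=4$ to $\nu\le2$. Such a path needs two agents to explore to action 0. At the last change of the joint action, a moving agent loses utility, so its staying costs further resistance. Now a route from $\nu=4$ to $\nu=0$ using only single explorations has excess at least $1.7$. Any other route of excess at most 1 has one edge of resistance 2 and otherwise only edges of zero excess, so it never leaves $\nu\ge3$.

Thus every tree rooted at the unique maximizer has excess greater than 1. Stochastically stable states are roots of trees of minimum resistance [19], so the maximizer is not stochastically stable.

## V. Application to Sensor Coverage Problem

### A. Problem Formulation

We use the coverage game of [3], [4]. An unknown density $W\ge0$ is given on a finite set $\mathcal Q$. The $n$ sensors share $m$ admissible positions, numbered in a common way, and their motion satisfies Assumption 1. A sensor at $a_i$ covers $\mathcal D(a_i)\subseteq\mathcal Q$, and $n_q(a)$ is the number of sensors covering $q$. The potential and the utilities are
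$$\phi(a)=\sum_{q\in\mathcal Q}\sum_{l=1}^{n_q(a)}\frac{W(q)}l,\qquad U_i(a)=\sum_{q\in\mathcal D(a_i)}\frac{W(q)}{n_q(a)}.$$
Given a bound $\bar W\ge\sum_qW(q)$, we may take $\bar R=\bar W(1+\ln n)$.

### B. Convergence Time

The potential is invariant under permutations of the sensors, so its maximizer is usually not unique. For a prescribed accuracy, however, the sensors can still stop, and the symmetry shortens the search.

**Corollary 1.** Suppose that the sensors know their identifiers, $n$, $D$, $\bar W$ and $\sigma$. For any $\eta>0$ and $\delta\in(0,1)$, there is a payoff-based algorithm that stops after
$$\tilde O\left(\binom{n+m-1}{n}\Big(n^6D+n^{12}\frac{\sigma^2}{\eta^2}\Big)\right)$$
iterations. The final configuration lies in $\zeta_\eta$ with probability at least $1-\delta$, and with certainty if $\sigma=0$.

*Proof.* There are $K=\binom{n+m-1}{n}$ nondecreasing $n$-tuples of positions, and one of them maximizes $\phi$. Use them in lexicographic order as trial actions in $K$ runs of COMPARE, with $N=n$, accuracy $\eta$ and risk $\delta/K$. Update the base action after each run. Lemma 1 and Proposition 2 give the claim. $\blacksquare$

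The proof applies to every potential that is invariant under permutations of the agents. For fixed $m$, the time is polynomial in $n$, with a degree that does not depend on the accuracy. The corresponding bound in [8] is $\tilde O\big(n(n^m/\eta)^{1/\max\{\eta,\gamma\}}\big)$. Obstacles enter our bound only through the travel time $D$, however deep the undesirable equilibria that they create.

## VI. Conclusion

We have shown that agents who observe only their own utilities can perform a global comparison of two joint actions in polynomial time, in any constrained potential game. This yields convergence to potential maximizers without prior knowledge of the game, a nearly optimal convergence time when bounds are known, and finite-time stopping under conditions none of which can simply be dropped.

The guarantees have a cost. PCCP is a cooperative protocol that needs an exactly shared iteration counter and a fixed game. Each agent plans routes in its own action set and stores more bits than under PIPIP. The powers of $N$ in (7) are large, and we make no claim of practical speed. The best possible polynomial overhead remains open.
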